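# FAST ADMM FOR STRONGLY CONVEX PROBLEMS: RATES AND A SHARP STEPSIZE LIMIT IN TERMS OF BLOCK COUPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldstein, O'Donoghue, Setzer and Baraniuk proved an $O(1/k^2)$ dual rate for ADMM with Nesterov extrapolation. They assume that both objective terms are strongly convex, that the second is quadratic, and that the stepsize $\tau$ is limited by the norms of the constraint matrices $A$ and $B$. We keep the strong convexity, with moduli $\sigma_H,\sigma_G$, and assume that a saddle point exists. We drop the quadratic assumption and show that $\tau$ need only be limited by the coupling $\kappa=\|A^TB\|/\sqrt{\sigma_H\sigma_G}$. Their method, unchanged, has rate $O(1/k^2)$ whenever $\tau\kappa\le1/2$. With $\tau\kappa=1/2$ and logarithmically many warm-up sweeps, its dual gap is at most $6\kappa R^2/(k+1)^2$, where $R$ is the initial multiplier error. This can be arbitrarily smaller than the bounds for accelerated proximal gradient methods on the dual, and it matches a lower bound for span methods up to an absolute constant. If only the multiplier is extrapolated, the rate $O(1/k^2)$ holds for all $\tau\kappa<2$, and also throughout the original stepsize range. For every value $\tau\kappa>2$, that iteration diverges on some quadratic problem.

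## 1. Introduction

We study the problem

$$\text{minimize}\quad H(u)+G(v)\qquad\text{subject to}\quad Au+Bv=b, \tag{1}$$

where $H$ and $G$ are closed proper convex functions on Euclidean spaces and $A,B$ are nonzero matrices. Throughout, we make the following assumption.

**Assumption 1.** *$H$ and $G$ are strongly convex with moduli $\sigma_H,\sigma_G>0$. There is a saddle point $(u^\star,v^\star,\lambda^\star)$, that is, $Au^\star+Bv^\star=b$, $A^T\lambda^\star\in\partial H(u^\star)$ and $B^T\lambda^\star\in\partial G(v^\star)$.*

Three constants are attached to such a problem:

$$L_H=\frac{\|A\|^2}{\sigma_H},\qquad L_G=\frac{\|B\|^2}{\sigma_G},\qquad \kappa=\frac{\|A^TB\|}{\sqrt{\sigma_H\sigma_G}}.$$

The first two bound the Lipschitz constants of the gradients of the two dual terms. We call the third the *coupling*. It never exceeds $\sqrt{L_HL_G}$.

Goldstein, O'Donoghue, Setzer and Baraniuk [1] combined the Alternating Direction Method of Multipliers (ADMM) with Nesterov's extrapolation. Their main result [1, Theorem 2] gives a dual gap of order $R^2/(\tau k^2)$, where $R$ is the initial multiplier error. It requires that $G$ be quadratic and that

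$$\tau^3L_HL_G^2\le1. \tag{2}$$

Under (2), the constant $1/\tau$ is at least $\min\{L_H,L_G\}$. The bounds for accelerated proximal gradient methods on the dual are also proportional to $L_H$ or $L_G$.

ADMM, however, minimizes over each block exactly. Its only error relative to the augmented Lagrangian method comes from the cross term $\langle Au,Bv\rangle$, and this term can be small when $A$ and $B$ are not. For example, on periodic signals of even length, let $A$ be a moving average over $\ell$ samples and let $B$ be a first difference. Then (1) splits $b$ into a smooth part and an oscillatory part. If $\sigma_H=\sigma_G=1$, then $L_H=1$ and $L_G=4$, while $\kappa\le2/\ell$.

We show that $\kappa$ alone can set both the stepsize and the rate. Neither objective term needs to be quadratic or differentiable.

- The method of [1] has rate $O(1/k^2)$ for $\tau\kappa\le1/2$ (Theorem 1). With $\tau\kappa=1/2$ and a short warm-up, its dual gap is at most $6\kappa R^2/(k+1)^2$ (Corollary 1).
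- If only the multiplier is extrapolated, the rate holds for all $\tau\kappa<2$, and also under (2) (Theorem 2).
- The constant $2$ cannot be increased (Theorem 3). The order $\kappa R^2/k^2$ cannot be improved by span methods, even with varying stepsizes (Theorem 4).

We do not settle the endpoint $\tau\kappa=2$. For the unchanged method of [1], we only locate the limit on $\tau\kappa$ between $1/2$ and $\sqrt{27/5}$.

### 1.1. Structure of this Paper

Section 2 reviews earlier accelerated methods. Section 3 treats the method of [1], and Section 4 treats extrapolation of the multiplier alone. Section 5 contains the counterexamples and the lower bound. Section 6 relates the results and proofs to other work. One longer computation is placed in Appendix A.

### 1.2. Terminology and Notation

Unsubscripted norms are Euclidean or spectral. Strong convexity of $H$ with modulus $\sigma_H$ means that $H-\frac{\sigma_H}2\|\cdot\|^2$ is convex. The Lagrangian and the dual function are

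$$\mathcal L(u,v,\lambda)=H(u)+G(v)+\langle\lambda,b-Au-Bv\rangle,\qquad D(\lambda)=\inf_{u,v}\mathcal L(u,v,\lambda).$$

We write $D^\star=D(\lambda^\star)=H(u^\star)+G(v^\star)$, and

$$R=\|\lambda_0-\lambda^\star\|,\qquad c=\tau\kappa.$$

For a sequence $x_k$ we put $\Delta x_k=x_k-x_{k-1}$. A bar denotes the error, so that $\bar u_k=u_k-u^\star$, $\bar v_k=v_k-v^\star$ and $\bar\lambda_k=\lambda_k-\lambda^\star$.

Nesterov's sequence is $\alpha_0=0$, $\alpha_k=\frac12\big(1+\sqrt{1+4\alpha_{k-1}^2}\big)$. For $k\ge1$ it satisfies

$$\alpha_k^2-\alpha_k=\alpha_{k-1}^2,\qquad \alpha_k\ge(k+1)/2.$$

The momentum coefficients are $m_1=0$ and $m_k=(\alpha_{k-1}-1)/\alpha_k$ for $k\ge2$. They lie in $[0,1)$ and tend to $1$.

### 1.3. Two Fast Alternating Direction Methods

Algorithm 1 is Algorithm 7 of [1], without restart.

> **Algorithm 1** Fast ADMM
>
> **Require:** $\hat v_1=v_0$, $\hat\lambda_1=\lambda_0$, $\tau>0$. For $k=1,2,\dots$:
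>
> 1. $u_k=\operatorname{argmin}_u\ H(u)-\langle\hat\lambda_k,Au\rangle+\frac\tau2\|b-Au-B\hat v_k\|^2$
> 2. $v_k=\operatorname{argmin}_v\ G(v)-\langle\hat\lambda_k,Bv\rangle+\frac\tau2\|b-Au_k-Bv\|^2$
> 3. $\lambda_k=\hat\lambda_k+\tau(b-Au_k-Bv_k)$
> 4. $\hat\lambda_{k+1}=\lambda_k+m_{k+1}\Delta\lambda_k$
> 5. $\hat v_{k+1}=v_k+m_{k+1}\Delta v_k$

> **Algorithm 2** ADMM with an Extrapolated Multiplier
>
> Run Algorithm 1 with Step 5 replaced by $\hat v_{k+1}=v_k$.

We call Steps 1 and 2 a *sweep*.

### 1.4. Optimality Conditions and Residuals

For either algorithm, let $e_k=v_k-\hat v_k$. The primal and dual residuals are

$$r_k=b-Au_k-Bv_k=-(A\bar u_k+B\bar v_k),\qquad d_k=\tau A^TBe_k.$$

Steps 1–3 give

$$A^T\lambda_k+d_k\in\partial H(u_k),\qquad B^T\lambda_k\in\partial G(v_k). \tag{3}$$

By the definition of the coupling,

$$\|d_k\|^2/\sigma_H\le c^2\sigma_G\|e_k\|^2. \tag{4}$$

## 2. Accelerated Splitting Methods

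Nesterov's method [2] was extended to proximal point iterations by Güler [3] and to forward-backward splitting by Beck and Teboulle [4]. On the dual of (1), the first extension gives the accelerated augmented Lagrangian method [5]. This method allows any $\tau$, but minimizes over $u$ and $v$ jointly.

The second extension gives the fast Alternating Minimization Algorithm (AMA) of [1]. With the better ordering of the blocks, its bound is $2\min\{L_H,L_G\}R^2/(k+1)^2$. OptISTA [6] asymptotically halves this constant, and is exactly optimal in the model with a gradient oracle for one term and a proximal oracle for the other.

The closest work on fast ADMM itself is by Kadkhodaie et al. [7]. They remove the quadratic assumption by computing $\hat v_{k+1}$ from an additional minimization, and they keep a restriction of the form (2). Patrinos, Stella and Bemporad [8] accelerate Douglas–Rachford splitting when one term is quadratic and the stepsize is below the inverse of its smoothness constant.

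With iteration-dependent parameters, one strongly convex block is enough for an $O(1/k^2)$ rate [9, 10, 11]. Restarts can also exploit error bounds in place of strong convexity [12, 13]. These results apply to more problems than ours. To our knowledge, none of them states a bound in terms of $\|A^TB\|$.

## 3. Global Convergence Bounds for Fast ADMM

### 3.1. Preliminary Results

The two lemmas here hold for both algorithms and every $\tau>0$. Define

$$q_k=D^\star-\mathcal L(u_k,v_k,\lambda_k),\qquad g_k=\langle\Delta\lambda_k,r_k\rangle,$$

$$S_k=\sigma_H\|\Delta u_k\|^2+\sigma_G\|\Delta v_k\|^2,\qquad \bar S_k=\sigma_H\|\bar u_k\|^2+\sigma_G\|\bar v_k\|^2.$$

The quantity $q_k$ may be negative.

**Lemma 1.** *For $k\ge1$ and all $u,v$,*

$$\mathcal L(u,v,\lambda_k)\ge D^\star-q_k+\langle d_k,u-u_k\rangle+\tfrac{\sigma_H}2\|u-u_k\|^2+\tfrac{\sigma_G}2\|v-v_k\|^2. \tag{5}$$

*Moreover,*

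$$D^\star-D(\lambda_k)\le q_k+\|d_k\|^2/(2\sigma_H), \tag{6}$$

$$q_k\ge\tfrac12\bar S_k-\langle d_k,\bar u_k\rangle, \tag{7}$$

$$q_k+\langle\bar\lambda_k,r_k\rangle+\tfrac12\bar S_k\le0. \tag{8}$$

*Proof.* Adding the strong convexity inequalities for the subgradients (3) gives (5). Minimizing both sides of (5) gives (6), and taking $(u,v)=(u^\star,v^\star)$ gives (7).

Strong convexity at the saddle point gives $\mathcal L(u_k,v_k,\lambda^\star)\ge D^\star+\frac12\bar S_k$. This is (8), because for every $\lambda$

$$\mathcal L(u_k,v_k,\lambda)=D^\star-q_k+\langle\lambda-\lambda_k,r_k\rangle. \tag{9}$$

∎

The next identity is standard; see [4] and [1, Lemma 4].

**Lemma 2.** *Let $z_0=\bar\lambda_0$ and $z_k=\bar\lambda_k+(\alpha_k-1)\Delta\lambda_k$ for $k\ge1$. Then $z_k-z_{k-1}=\tau\alpha_kr_k$, and*

$$\alpha_{k-1}^2g_k+\alpha_k\langle\bar\lambda_k,r_k\rangle=\alpha_k\langle z_k,r_k\rangle=\frac{\|z_k\|^2-\|z_{k-1}\|^2}{2\tau}+\frac{\tau\alpha_k^2}2\|r_k\|^2. \tag{10}$$

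*Proof.* For $k\ge2$, Step 4 gives

$$z_k-z_{k-1}=\alpha_k\Delta\lambda_k-(\alpha_{k-1}-1)\Delta\lambda_{k-1}=\alpha_k(\lambda_k-\hat\lambda_k)=\tau\alpha_kr_k.$$

For $k=1$ we have $z_1-z_0=\Delta\lambda_1=\tau r_1$. The first equality in (10) uses $\alpha_{k-1}^2=\alpha_k(\alpha_k-1)$. The second follows by expanding $\|z_k-\tau\alpha_kr_k\|^2$. ∎

### 3.2. Convergence Results

In [1], the quadratic assumption ensures that $B^T\hat\lambda_k\in\partial G(\hat v_k)$. We do not need this compatibility. Instead, we absorb the dual residuals into the strong convexity terms that accumulate along the iteration.

**Theorem 1.** *Suppose that Assumption 1 holds and $\tau\kappa\le1/2$. For every starting point and every $k\ge1$, Algorithm 1 satisfies*

$$D^\star-D(\lambda_k)\le\frac{2R^2/\tau+4\tau^2\kappa^2\sigma_G\|v_0-v^\star\|^2}{(k+1)^2}.$$

*Proof.* Let $F_k=q_k+\frac12c^2\sigma_G\|e_k\|^2$ for $k\ge1$, and $F_0=0$. Minimizing the right side of (5) over $u$ and using (4), we obtain

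$$\mathcal L(u,v,\lambda_k)\ge D^\star-F_k+\tfrac{\sigma_G}2\|v-v_k\|^2\qquad\text{for all }u,v. \tag{11}$$

In particular, $D^\star-D(\lambda_k)\le F_k$. For $k\ge2$, apply (11) with index $k-1$ at the point $(u_k,v_k)$. By (9),

$$q_k-F_{k-1}+g_k+\tfrac{\sigma_G}2\|\Delta v_k\|^2\le0.$$

Multiply this by $\alpha_{k-1}^2$, add $\alpha_k$ times (8), and use (10). After dropping nonnegative terms,

$$\alpha_k^2q_k-\alpha_{k-1}^2F_{k-1}+\frac{\|z_k\|^2-\|z_{k-1}\|^2}{2\tau}+\frac{\sigma_G}2\Big(\alpha_k\|\bar v_k\|^2+\alpha_{k-1}^2\|\Delta v_k\|^2\Big)\le0. \tag{12}$$

Since $\alpha_0=0$, this also holds for $k=1$.

Now let $y_0=\bar v_0$ and $y_k=\bar v_k+(\alpha_k-1)\Delta v_k$. Steps 4 and 5 have the same form, so the computation in Lemma 2 gives $y_k-y_{k-1}=\alpha_ke_k$. The Cauchy–Schwarz inequality yields

$$\alpha_k^2\|e_k\|^2\le2\|y_k\|^2+2\|y_{k-1}\|^2,\qquad \|y_k\|^2\le\alpha_k\|\bar v_k\|^2+\alpha_{k-1}^2\|\Delta v_k\|^2.$$

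Inserting these in (12), we find

$$\alpha_k^2F_k+\frac{\|z_k\|^2}{2\tau}+\big(\tfrac12-c^2\big)\sigma_G\|y_k\|^2\le\alpha_{k-1}^2F_{k-1}+\frac{\|z_{k-1}\|^2}{2\tau}+c^2\sigma_G\|y_{k-1}\|^2.$$

Because $c\le1/2$, we have $\frac12-c^2\ge c^2$. By induction,

$$\alpha_k^2F_k\le\frac{R^2}{2\tau}+c^2\sigma_G\|\bar v_0\|^2.$$

The theorem follows from $\alpha_k\ge(k+1)/2$. ∎

The dependence on $v_0$ can be removed cheaply. A *warm-up sweep* performs Steps 1 and 2 from $(v_0,\lambda_0)$, replaces $v_0$ by the result $v_1$, and leaves $\lambda_0$ unchanged.

**Corollary 1.** *Suppose that Assumption 1 holds, $\kappa>0$ and $\tau=1/(2\kappa)$. Start from $v_0=\operatorname{argmin}_v G(v)-\langle\lambda_0,Bv\rangle$ and perform $j\ge\max\{0,\log_7(L_G/\kappa)\}$ warm-up sweeps. Then $k\ge1$ iterations of Algorithm 1 give*

$$D^\star-D(\lambda_k)\le\frac{6\kappa R^2}{(k+1)^2}.$$

*Proof.* Consider one warm-up sweep, and put $V_i=\sigma_G\|\bar v_i\|^2$. Combining (7) and (8) for $k=1$, and then using Young's inequality and (4),

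$$\bar S_1\le-\langle\bar\lambda_0+\tau r_1,r_1\rangle+\langle d_1,\bar u_1\rangle\le\frac{R^2}{4\tau}+\sigma_H\|\bar u_1\|^2+\frac{\sigma_G}{16}\|v_1-v_0\|^2.$$

The last term is at most $(V_1+V_0)/8$. Hence $V_1\le\frac47\kappa R^2+\frac17V_0$.

For the stated starting point, strong convexity gives $\sigma_G\|\bar v_0\|\le\|B\|R$, so $V_0\le L_GR^2$. After $j$ sweeps, $\sigma_G\|v-v^\star\|^2$ is therefore at most

$$\tfrac23\kappa R^2+7^{-j}L_GR^2\le2\kappa R^2.$$

Theorem 1 now gives the bound. ∎

In the example of Section 1, this improves the bounds of [1] and [6] by a factor at least of order $\ell$.

### 3.3. More Than Two Blocks

Consider minimizing $\sum_iH_i(x^i)$ subject to $\sum_iA_ix^i=b$. In the direct extension of Algorithm 1, block $i$ is updated with the earlier blocks at their new values and the later blocks at their extrapolated values. All blocks are then extrapolated as in Step 5. Let $U$ be the block matrix with $U_{ij}=A_i^TA_j$ for $i<j$ and zero blocks elsewhere.

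**Corollary 2.** *Suppose that a saddle point exists and that every $H_i$ is closed, proper and strongly convex, with the variables scaled so that all moduli equal $1$. If $\tau\|U\|\le1/4$, then*

$$D^\star-D(\lambda_k)\le\frac{2R^2/\tau+8\tau^2\|U\|^2\|x_0-x^\star\|^2}{(k+1)^2}.$$

*Proof.* Let $e_k=x_k-\hat x_k$. The optimality conditions state that $\tau Ue_k$ is a subgradient of $\mathcal L(\cdot,\lambda_k)$ at $x_k$. By strong convexity and Young's inequality,

$$\mathcal L(x,\lambda_k)\ge D^\star-q_k-\tau^2\|U\|^2\|e_k\|^2+\tfrac14\|x-x_k\|^2.$$

This is (11) with $(v,\sigma_G,c)$ replaced by $(x,\frac12,2\tau\|U\|)$. Relations (8)–(10) hold with $\bar S_k=\|x_k-x^\star\|^2$, so the rest of the proof of Theorem 1 applies unchanged. ∎

## 4. Fast ADMM with an Extrapolated Multiplier

For Algorithm 2 we can reach the exact stepsize limit. In this section $e_k=\Delta v_k$.

### 4.1. Preliminary Results

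We use the norms

$$\|u\|_H^2=\sigma_H\|u\|^2+\tfrac\tau4\|Au\|^2,\qquad \|v\|_G^2=\sigma_G\|v\|^2+\tfrac\tau4\|Bv\|^2.$$

They satisfy

$$\sigma_H\|u\|^2+\sigma_G\|v\|^2+\tfrac\tau4\|Au+Bv\|^2=\|u\|_H^2+\|v\|_G^2+\tfrac\tau2\langle Au,Bv\rangle. \tag{13}$$

The analysis needs a constant $\theta\in[0,1)$ such that

$$\tfrac{3\tau}4\,|\langle Au,Bv\rangle|\le\theta\,\|u\|_H\|v\|_G\qquad\text{for all }u,v. \tag{14}$$

**Lemma 3.** *If $c<2$, then (14) holds with $\theta=3c/(4+c)<1$. If (2) holds, then (14) holds with $\theta=3/4$.*

*Proof.* By the Cauchy–Schwarz inequality in $\mathbb R^2$,

$$c\,\|u\|_H\|v\|_G\ge c\sqrt{\sigma_H\sigma_G}\,\|u\|\|v\|+\tfrac{c\tau}4\|Au\|\|Bv\|\ge\tau\big(1+\tfrac c4\big)|\langle Au,Bv\rangle|.$$

This proves the first claim. For the second, note that

$$\|u\|_H^2\ge\sqrt{\tau\sigma_H}\,\|u\|\|Au\|\ge\sqrt{\tau/L_H}\,\|Au\|^2,\qquad \|v\|_G^2\ge\|Bv\|^2/L_G.$$

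Under (2), these give $\|u\|_H\|v\|_G\ge\tau\|Au\|\|Bv\|$. ∎

Define

$$w_k=\|\Delta v_k\|_G^2,\qquad p_k=q_k+\tfrac\tau8\|r_k\|^2,\qquad T_k=\bar S_k+\tfrac\tau4\|r_k\|^2,\qquad \beta_k=\alpha_k^2+\tfrac12\alpha_k,$$

and let

$$E_0=\frac{R^2}{2\tau}+\|v_0-v^\star\|_G^2.$$

**Lemma 4.** *If (14) holds with $\theta<1$, then for $k\ge1$*

$$T_k\ge\big(1-\tfrac{\theta^2}9\big)\max\{\|\bar u_k\|_H^2,\|\bar v_k\|_G^2\},\qquad p_k+\theta w_k\ge\tfrac{1-\theta}2\,T_k.$$

*Proof.* By (13) and (14),

$$T_k\ge\|\bar u_k\|_H^2+\|\bar v_k\|_G^2-\tfrac{2\theta}3\|\bar u_k\|_H\|\bar v_k\|_G.$$

Completing the square in either norm gives the first claim. In particular, $\|\bar u_k\|_H^2\le\frac98T_k$. Then (7) and (14) give

$$p_k\ge\tfrac12T_k-\tfrac{4\theta}3\|\bar u_k\|_H\sqrt{w_k}\ge\tfrac12T_k-\theta\sqrt{2T_kw_k}\ge\tfrac12T_k-\theta\big(\tfrac12T_k+w_k\big).$$

∎

The next lemma is the main estimate.

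**Lemma 5.** *If (14) holds, then for every $n\ge1$ Algorithm 2 satisfies*

$$\beta_np_n+\alpha_{n-1}^2w_n+\frac1{2\tau}\Big\|z_n+\frac{\tau\alpha_n}2r_n\Big\|^2+\sum_{k=1}^n\frac{\alpha_k}2T_k\le\frac{R^2}{2\tau}+\sum_{k=1}^{n-1}\big(\theta^2\alpha_k^2-\alpha_{k-1}^2\big)w_k. \tag{15}$$

*Proof.* The computation is in Appendix A. ∎

When $\theta<1$, only finitely many coefficients in the last sum are positive. A crude bound is enough for those terms.

**Lemma 6.** *For every $\tau>0$ and $k\ge1$, Algorithm 2 satisfies $w_k\le8\cdot10^kE_0$.*

*Proof.* Combining (7) and (8) gives

$$\bar S_k+\langle\bar\lambda_k,r_k\rangle\le\tau\langle A\bar u_k,B\bar v_k-B\bar v_{k-1}\rangle.$$

By Step 3,

$$\langle\bar\lambda_k,r_k\rangle=\tfrac1{2\tau}\big(\|\bar\lambda_k\|^2-\|\hat\lambda_k-\lambda^\star\|^2\big)+\tfrac\tau2\|A\bar u_k+B\bar v_k\|^2.$$

Let $\Phi_k=\frac1{2\tau}\|\bar\lambda_k\|^2+\frac\tau2\|B\bar v_k\|^2$. Expanding the last square and applying Young's inequality to $\langle A\bar u_k,B\bar v_{k-1}\rangle$, we get

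$$\bar S_k+\Phi_k\le\tfrac1{2\tau}\|\hat\lambda_k-\lambda^\star\|^2+\tfrac\tau2\|B\bar v_{k-1}\|^2\le10\max_{j<k}\Phi_j.$$

The last step uses $\|\hat\lambda_k-\lambda^\star\|\le3\max_{j<k}\|\bar\lambda_j\|$. Since $\Phi_0\le2E_0$, induction gives $\|\bar v_k\|_G^2\le2\cdot10^kE_0$ for all $k\ge0$. Finally, $w_k\le2\|\bar v_k\|_G^2+2\|\bar v_{k-1}\|_G^2$. ∎

### 4.2. Convergence of the Dual Objective and the Residuals

**Theorem 2.** *Suppose that Assumption 1 holds, and run Algorithm 2 from any starting point.*

*(i) If $\tau\kappa<2$, there is a constant $C$, depending only on $\tau\kappa$, such that for all $k\ge1$*

$$D^\star-D(\lambda_k)+\sigma_H\|u_k-u^\star\|^2+\sigma_G\|v_k-v^\star\|^2+\tau\|r_k\|^2+\frac{\|d_k\|^2}{\sigma_H}\le\frac{CE_0}{k^2}. \tag{16}$$

*(ii) If $\tau^3L_HL_G^2\le1$, then (16) holds for all $k\ge2$ with an absolute constant $C$.*

*(iii) If $\tau\kappa\le1$, then for all $k\ge4$*

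$$D^\star-D(\lambda_k)\le\frac{2R^2/\tau+6\|v_0-v^\star\|_G^2}{(k+1)(k+2)}.$$

*Proof.* Take $\theta<1$ from Lemma 3. Below, $C$ denotes constants that depend only on $\theta$. For every $n\ge1$,

$$\alpha_{n-1}^2-\theta\beta_n\ge(1-\theta)\alpha_n^2-\tfrac32\alpha_n.$$

Let $K=\lceil6/(1-\theta)\rceil$. For $n\ge K$ the right side is at least $\frac{1-\theta}2\alpha_n^2$, and hence also $\theta^2\alpha_n^2\le\alpha_{n-1}^2$. For $n<K$, Lemma 6 gives $\alpha_n^2w_n\le CE_0$. Therefore (15) implies, for every $n\ge1$,

$$\beta_n(p_n+\theta w_n)+\frac{1-\theta}2\alpha_n^2w_n+\frac1{2\tau}\Big\|z_n+\frac{\tau\alpha_n}2r_n\Big\|^2\le CE_0.$$

All three terms are nonnegative by Lemma 4. Using that lemma again, together with $q_n\le p_n$ and $\tau\|r_n\|^2\le4T_n$, we obtain

$$\max\{q_n,\ w_n,\ T_n\}\le CE_0/\alpha_n^2,\qquad \|z_n\|^2\le C\tau E_0. \tag{17}$$

By (6) and (17), the bound (16) follows once we show that $\|d_n\|^2/\sigma_H\le CE_0/\alpha_n^2$.

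(i) By (4), $\|d_n\|^2/\sigma_H\le c^2w_n\le4w_n$, which suffices.

(ii) For $n\ge2$, (3) and strong convexity give $\sigma_G\|\Delta v_n\|\le\|B\|\|\Delta\lambda_n\|$. Hence

$$\|d_n\|^2/\sigma_H\le\tau^2L_HL_G^2\|\Delta\lambda_n\|^2\le\|\Delta\lambda_n\|^2/\tau.$$

The identity $\bar\lambda_n=\alpha_n^{-1}z_n+(1-\alpha_n^{-1})\bar\lambda_{n-1}$ shows that $\|\bar\lambda_n\|\le\max_{j\le n}\|z_j\|$. Since $\alpha_n\Delta\lambda_n=z_n-\bar\lambda_{n-1}$, (17) gives $\|\Delta\lambda_n\|^2/\tau\le CE_0/\alpha_n^2$.

(iii) Here (14) holds with $\theta=3/5$. For $k\ge2$,

$$\alpha_{k-1}^2/\alpha_k^2=1-1/\alpha_k\ge1-1/\alpha_2>9/25.$$

Thus the last sum in (15) is at most $\frac9{25}w_1$. By Young's inequality and Lemma 4,

$$\tfrac9{25}w_1\le\tfrac{12}{25}\|\bar v_1\|_G^2+\tfrac{36}{25}\|\bar v_0\|_G^2\le\tfrac12T_1+\tfrac32\|\bar v_0\|_G^2.$$

For $n\ge4$ we have $\alpha_n\ge5/2$, and so $\beta_n/2\le\alpha_{n-1}^2$. Combining (6), (4) and (15),

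$$\beta_n\big(D^\star-D(\lambda_n)\big)\le\beta_np_n+\alpha_{n-1}^2w_n\le\frac{R^2}{2\tau}+\frac32\|\bar v_0\|_G^2.$$

The claim follows from $\beta_n\ge(n+1)(n+2)/4$. ∎

The constant obtained in (i) grows without bound as $\tau\kappa\to2$, and we have not optimized it. Unlike the residual bounds of [1, Lemma 6], the estimate (16) needs no rank condition on $B$.

## 5. Sharpness of the Results

### 5.1. Divergence for Larger Stepsizes

We use two results on recurrences with convergent coefficients.

- **Perron's theorem for systems** [14, Theorem 1]. If $X_k=\Gamma_kX_{k-1}$ and $\Gamma_k\to\Gamma$, then either $X_k$ is eventually zero, or $\|X_k\|^{1/k}$ converges to the modulus of an eigenvalue of $\Gamma$.
- **Poincaré's theorem** [15, Chapter 8]. Suppose that a scalar linear recurrence has convergent coefficients, and that its limiting characteristic roots have distinct moduli. If a solution $\xi_k$ is not eventually zero, then $\xi_k/\xi_{k-1}$ converges to one of these roots.

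**Theorem 3.** *Let $\tau>0$.*

*(i) For every $c>2$ there are a problem satisfying Assumption 1, with quadratic $H,G$ and $\tau\kappa=c$, and a starting point, for which Algorithm 2 gives*

$$\limsup_{k\to\infty}\big(D^\star-D(\lambda_k)\big)^{1/k}>1.$$

*(ii) The same holds for Algorithm 1 for every $c>\sqrt{27/5}$.*

*Proof.* We take $b=0$. Replacing $(A,B,\lambda)$ by $(\sqrt\tau A,\sqrt\tau B,\lambda/\sqrt\tau)$ reduces the claim to $\tau=1$. Let $u,v$ be scalars, with $H(u)=u^2/2$ and $G(v)=v^2/2$. For a parameter $a\ge c$, let

$$A=\frac1{\sqrt2}\begin{pmatrix}\sqrt{a+c}\\ \sqrt{a-c}\end{pmatrix},\qquad B=\frac1{\sqrt2}\begin{pmatrix}\sqrt{a+c}\\ -\sqrt{a-c}\end{pmatrix}.$$

Then $A^TA=B^TB=a$ and $\kappa=A^TB=c$. For $a>c$, the dual gap is a positive definite quadratic form in $\lambda$. It therefore suffices to obtain $\limsup\|\lambda_k\|^{1/k}>1$.

Take $v_0=B^T\lambda_0$. By (3), $v_k=B^T\lambda_k$ and $u_k=A^T\lambda_k+ce_k$, so Step 3 reads

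$$\lambda_k-\hat\lambda_k+(AA^T+BB^T)\lambda_k+cAe_k=0. \tag{18}$$

The matrix $Z(x)=AA^T+BB^T+cxAB^T$ has trace $2a+c^2x$ and determinant $a^2-c^2$. Thus

$$\det\big(sI+Z(x)\big)=s^2+(2a+c^2x)s+a^2-c^2. \tag{19}$$

For both algorithms, the coefficient of $\lambda_k$ in (18) is $I+Z(1)$. Its determinant is $(1+a)^2\ne0$.

(i) Here $e_k=B^T\Delta\lambda_k$. Define $a$ by $a^2-c^2=2c\omega^2$ with $\omega\ge0$. Then $X_k=(\lambda_k,\lambda_{k-1})$ satisfies $X_k=\Gamma(m_k,\omega)X_{k-1}$, where the $4\times4$ matrix $\Gamma$ is continuous in its arguments. By (19), the eigenvalues of $\Gamma(1,\omega)$ are $1/(1-x)$, where $x$ runs over the roots of

$$\det\big(x^2I+Z(x)\big)=x^4+c^2x^3+2ax^2+2c\omega^2.$$

At $\omega=0$, two roots vanish. The other two solve $x^2+c^2x+2c=0$ and have negative real part. So $\Gamma_0=\Gamma(1,0)$ has the double eigenvalue $1$ and two eigenvalues of modulus less than some $\rho_1<1$.

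For small $\omega>0$, substitute $x=\omega y$, divide by $\omega^2$, and use $a=c+O(\omega^2)$. The implicit function theorem at the simple roots $y=\pm i$ gives

$$x=\pm i\omega+\tfrac c4\omega^2+O(\omega^3),\qquad |1-x|^2=1-\big(\tfrac c2-1\big)\omega^2+O(\omega^3)<1.$$

Hence $\Gamma(1,\omega)$ has two eigenvalues of modulus greater than $1$ and two of modulus less than $\rho_1$.

We must still show that some starting point excites the growing modes. Write $X=X'+X''$, where $X'$ lies in the generalized eigenspace of $\Gamma_0$ for the eigenvalue $1$, and $X''$ lies in the complementary invariant subspace. Fix $\rho_1<\rho<\rho_2<1$, and choose norms on the two subspaces such that

$$\|\Gamma_0X'\|\ge\rho_2\|X'\|,\qquad \|\Gamma_0X''\|\le\rho_1\|X''\|.$$

Every matrix close enough to $\Gamma_0$ maps the cone $\{\|X''\|\le\|X'\|\}$ into itself, and on this cone multiplies $\|X'\|$ by at least $\rho$. For some $K$, this applies to $\Gamma(m_k,\omega)$ for all $k>K$ and all small $\omega$.

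Start from $\lambda_0=(0,1)^T$. At $\omega=0$ the iterates are constant, so $X_K=X_K'\ne0$. By continuity, $X_K$ is a nonzero point of the cone for small $\omega>0$. It follows that $\liminf\|X_k\|^{1/k}\ge\rho>\rho_1$. Perron's theorem then forces $\lim\|X_k\|^{1/k}>1$.

(ii) Here $e_k=B^T(\lambda_k-\hat\lambda_k)$. By (19), $sI+Z(s)$ is singular when

$$(1+c^2)s^2+2as+a^2-c^2=0. \tag{20}$$

Let $t=1+c^2>32/5$, and choose $a^2=c^2+\frac9{16}t$. The expression $(a/t)^2=\frac{25}{16t}-\frac1{t^2}$ equals $(15/32)^2$ at $t=32/5$ and decreases thereafter. So (20) has a root with

$$|s|=\tfrac34,\qquad \operatorname{Re}s>-\tfrac{15}{32},\qquad \operatorname{Im}s>0.$$

Its principal square root satisfies

$$|1-\sqrt s|^2=1+|s|-\sqrt{2(|s|+\operatorname{Re}s)}<1.$$

Start the linear recurrence (18) from a complex null vector $h\ne0$ of $sI+Z(s)$. Then $\lambda_k=\xi_kh$, where $\xi_0=1$ and

$$(1-s)\xi_k=\xi_{k-1}+m_k(\xi_{k-1}-\xi_{k-2}),$$

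the last term being absent for $k=1$. The numbers $x_k=1-\xi_{k-1}/\xi_k$ obey

$$x_1=s,\qquad x_k=\frac{s+m_kx_{k-1}}{1+m_kx_{k-1}}.$$

If $0\le\arg x\le\arg s$ and $m\ge0$, then $1+mx$ and $s+mx$ are nonzero, and

$$0\le\arg(1+mx)\le\arg x\le\arg(s+mx)\le\arg s.$$

By induction, every $\xi_k$ is nonzero and every $x_k$ lies in the sector $0\le\arg x\le\arg s$.

The limiting characteristic roots $1/(1\mp\sqrt s)$ have distinct moduli. By Poincaré's theorem, $x_k$ tends to $\sqrt s$ or to $-\sqrt s$, and the sector excludes the second limit. Thus $|\xi_k|$ grows geometrically. The real or the imaginary part of $h$ is the required starting point. ∎

### 5.2. A Lower Bound on the Rate

A *span method* starts from $\lambda_0=0$ and maintains a subspace $\mathcal S$, initially $\operatorname{span}\{b\}$. In each call it chooses $y\in\mathcal S$ and $\rho\ge0$, minimizes

$$H(u)-\langle y,Au\rangle+\tfrac\rho2\|Au\|^2\qquad\text{or}\qquad G(v)-\langle y,Bv\rangle+\tfrac\rho2\|Bv\|^2,$$

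and adds the resulting $Au$ or $Bv$ to $\mathcal S$. Its output is any $\lambda\in\mathcal S$. This covers Algorithms 1 and 2, ADMM and fast AMA started from zero, with arbitrary varying stepsizes.

The proof below uses Nesterov's tridiagonal quadratic [16], split into odd and even terms as in [17].

**Theorem 4.** *For every $L>0$ and $k\ge1$ there is a problem satisfying Assumption 1, with quadratic $H,G$, $R>0$ and $\max\{\kappa,L_H,L_G\}\le L$, on which every span method making $2k$ calls has*

$$D^\star-D(\lambda)\ge\frac{3LR^2}{64(k+1)^2}.$$

*Proof.* Let $n=4k+3$. Let $\delta_1,\dots,\delta_n$ be the standard basis of $\mathbb R^n$, and set $\delta_0=\delta_{n+1}=0$. Among the vectors $\sqrt{L/2}\,(\delta_i-\delta_{i+1})$, $0\le i\le n$, take those with even $i$ as the columns of $A$ and the others as the columns of $B$. Let $H=\frac12\|u\|^2$, $G=\frac12\|v\|^2$ and $b=\frac L2\delta_1$.

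The columns of each matrix have disjoint supports, so $L_H$, $L_G$ and $\kappa$ are at most $L$. A call returns $A(I+\rho A^TA)^{-1}A^Ty$ or its analogue for $B$. These matrices are tridiagonal, so after $2k$ calls $\mathcal S\subseteq\operatorname{span}\{\delta_1,\dots,\delta_{2k+1}\}$.

The dual function is $D(\lambda)=\frac L2\langle\delta_1,\lambda\rangle-\frac L4\lambda^T\Lambda\lambda$, where $\Lambda$ is tridiagonal with entries $(-1,2,-1)$. Its maximum over the first $j$ coordinates is $\frac L4\big(1-\frac1{j+1}\big)$, attained at the vector with entries $1-\frac i{j+1}$ for $i\le j$. Taking $j=n$ and $j=2k+1$ gives

$$R^2\le\frac{4(k+1)}3,\qquad D^\star-D(\lambda)\ge\frac L{16(k+1)},$$

and the bound follows. ∎

Apply Theorem 4 with $L$ equal to the smallest of three prescribed bounds on $\kappa$, $L_H$ and $L_G$. Together with Corollary 1 and the bound for fast AMA, it shows that the best worst-case gap of a span method has order

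$$\min\{\kappa,L_H,L_G\}\,R^2/k^2,$$

apart from the logarithmic number of warm-up sweeps.

## 6. Relation to Other Methods

When $A^TB=0$, one sweep minimizes the augmented Lagrangian exactly. Both algorithms then reduce to the accelerated augmented Lagrangian method [3, 5], and Theorem 1 recovers its rate for every $\tau$. In general, Algorithm 2 is that method with the joint minimization replaced by one warm-started sweep. Theorems 2 and 3 show how much coupling this replacement tolerates.

Orthogonality and near-orthogonality of the constraint blocks have been used before, to prove convergence of unaccelerated multi-block and Jacobi variants of ADMM [18, 19]. Here the cross term also sets the constant in an accelerated rate. When $\kappa$ is much larger than $\min\{L_H,L_G\}$, fast AMA and OptISTA still have the better bounds.

The sequence $z_k$ and the weights in (10) come from [2, 4]. The one-step estimate in Lemma 6 is the usual contraction inequality for ADMM. Lemma 5 combines the convexity inequalities between consecutive iterates in both directions, a device familiar from performance estimation [20] and from the residual analysis of He and Yuan [21]. The steps particular to this paper are the use of $y_k$ in Theorem 1, and the weights $3/2$ and $1/2$ in Appendix A, which lead to (14).

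## Appendix A. Proof of Lemma 5

Let $k\ge2$. Apply (5) with index $k-1$ at $(u_k,v_k)$, and with index $k$ at $(u_{k-1},v_{k-1})$. By (9),

$$q_k-q_{k-1}+g_k+\tfrac12S_k+\tau\langle A\Delta u_k,B\Delta v_{k-1}\rangle\le0,$$

$$q_{k-1}-q_k-\langle\Delta\lambda_k,r_{k-1}\rangle+\tfrac12S_k-\tau\langle A\Delta u_k,B\Delta v_k\rangle\le0.$$

Add these with weights $3/2$ and $1/2$. By (13) and (14), the resulting terms in $\Delta u$ and $\Delta v$ satisfy

$$\begin{aligned}
&S_k-\tfrac\tau2\langle A\Delta u_k,B\Delta v_k\rangle+\tfrac{3\tau}2\langle A\Delta u_k,B\Delta v_{k-1}\rangle\\
&\qquad=w_k-\tfrac\tau4\|\Delta r_k\|^2+\|\Delta u_k\|_H^2+\tfrac{3\tau}2\langle A\Delta u_k,B\Delta v_{k-1}\rangle\\
&\qquad\ge w_k-\theta^2w_{k-1}-\tfrac\tau4\|\Delta r_k\|^2.
\end{aligned}$$

Steps 3 and 4 give

$$\Delta\lambda_k=m_k\Delta\lambda_{k-1}+\tau r_k, \tag{21}$$

so $\langle\Delta\lambda_k,r_{k-1}\rangle=m_kg_{k-1}+\tau\langle r_k,r_{k-1}\rangle$. The inner products $\langle r_k,r_{k-1}\rangle$ cancel, and we obtain

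$$q_k-q_{k-1}+g_k+\tfrac12(g_k-m_kg_{k-1})-\tfrac\tau4\big(\|r_k\|^2+\|r_{k-1}\|^2\big)+w_k-\theta^2w_{k-1}\le0. \tag{22}$$

Sum $\alpha_{k-1}^2$ times (22) over $2\le k\le n$, add $\alpha_k$ times (8) for $1\le k\le n$, and use (10). The terms in $q_k$ and $\|z_k\|^2$ telescope. The coefficient of $\|r_k\|^2$ is $\frac\tau4\alpha_k$ for $k<n$, and $\frac\tau4(\alpha_n^2+\alpha_n)$ for $k=n$. Writing $\Omega_n$ for the right side of (15), we get

$$\begin{aligned}
&\alpha_n^2q_n+\frac{\|z_n\|^2}{2\tau}+\frac{\alpha_{n-1}^2}2g_n+\frac{\tau\alpha_n^2}4\|r_n\|^2+\alpha_{n-1}^2w_n\\
&\qquad+\sum_{k=1}^n\alpha_k\Big(\frac{T_k}2+\frac\tau8\|r_k\|^2\Big)+\frac12\sum_{k=1}^{n-1}\epsilon_kg_k\le\Omega_n,
\end{aligned} \tag{23}$$

where

$$\epsilon_k=\alpha_{k-1}^2-\alpha_k^2m_{k+1}=\alpha_{k-1}^2\Big(1-\frac{\alpha_k}{\alpha_{k+1}}\Big)=\frac{\alpha_{k-1}^2}{\alpha_k+\alpha_{k+1}}.$$

We claim that $\sum_{k<n}\epsilon_kg_k\ge0$. For $k\ge2$, (21) gives

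$$2\tau g_k\ge\|\Delta\lambda_k\|^2-m_k^2\|\Delta\lambda_{k-1}\|^2.$$

Also $\epsilon_1=0$, and $\epsilon_{k+1}m_{k+1}^2\le\epsilon_k$ for $k\ge1$, because $\alpha_km_{k+1}=\alpha_{k-1}^2/\alpha_{k+1}\le\alpha_{k-1}$. After summation, each $\|\Delta\lambda_k\|^2$ therefore has a nonnegative coefficient, which proves the claim.

For the term in $g_n$, use (10) and then (8):

$$\alpha_{n-1}^2g_n=\alpha_n\langle z_n,r_n\rangle-\alpha_n\langle\bar\lambda_n,r_n\rangle\ge\alpha_n\langle z_n,r_n\rangle+\alpha_nq_n.$$

Completing the square, the first four terms of (23) sum to at least

$$\beta_nq_n+\frac1{2\tau}\Big\|z_n+\frac{\tau\alpha_n}2r_n\Big\|^2+\frac{\tau\alpha_n^2}8\|r_n\|^2.$$

The first sum in (23) supplies a further $\frac\tau8\alpha_n\|r_n\|^2$. Since $\alpha_n^2+\alpha_n\ge\beta_n$, the terms in $q_n$ and $\|r_n\|^2$ total at least $\beta_np_n$. Dropping $\frac\tau8\alpha_k\|r_k\|^2$ for $k<n$ gives (15). ∎
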